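# Quadratically convergent Gauss-Newton reinforcement learning for constrained, nonsmooth and overparameterized model predictive control

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton reinforcement learning (RL) tunes a model predictive control (MPC) policy using only first-order sensitivities of the controller. Its existing superlinear convergence guarantee needs a twice differentiable policy, a vanishing action gradient at the optimal action, and a nonsingular Hessian. MPC policies can violate all three conditions through active-set changes, saturated inputs and redundant parameters.

This paper introduces a constrained Gauss-Newton update and proves local convergence without these conditions. For every Lipschitz, globally subanalytic policy class and every sufficiently regular stochastic plant, the convergence is quadratic unless the optimal parameter lies in a closed null set determined by the policy class. A lower bound shows that the rate is optimal among dimension-independent guarantees. On a class of smooth problems, no deterministic method that observes action-value functions and state distributions saves more than one policy evaluation over Gauss-Newton in the worst case.

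## 1. Introduction

An MPC scheme with adjustable costs, constraints and model parameters can serve as the policy of an RL agent (Gros and Zanon, 2020). Evaluating such a policy is expensive, because each closed-loop transition involves an optimal control problem. The number of policy updates is therefore an important measure of cost.

Furmston et al. (2016) developed Gauss-Newton methods for stochastic policies. Kordabad et al. (2022) gave an approximate Hessian for deterministic policies that becomes exact at an optimal policy. Brandner, Gros and Lucia (2025) proved that its term containing second-order policy derivatives can be dropped. If the policy class contains the optimal policy, and the resulting Gauss-Newton iterates converge to an optimal parameter with negative definite Hessian, then they converge superlinearly. Compatible critics for quasi-Newton updates are studied by Kordabad et al. (2025).

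Three features of MPC lie outside this theorem. First, the policy has kinks where the active set changes. Second, the action gradient of the optimal action-value function need not vanish at an active input constraint. Section 4 shows that the optimum can then repel the Gauss-Newton iterates. Third, parameters are often redundant. For example, the largest parameterization of Brandner et al. (2025) has a terminal weight $P^\top P$ with a free square matrix $P$. This weight is unchanged when $P$ is multiplied from the left by an orthogonal matrix.

Quadratic rates are known in more special settings. They include policy iteration under regularity conditions (Puterman and Brumelle, 1979) and entropy-regularized finite problems (Li et al., 2021). They also include the linear quadratic regulator, where Gauss-Newton is policy iteration (Hewer, 1971; Fazel et al., 2018). Recent work on nonsmooth MPC policies uses first-order updates (Zuliani et al., 2026) or smooths the controller (Zhang et al., 2026). We are not aware of an earlier quadratic convergence theorem for this policy class.

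Several established ideas enter our analysis:

- Fitting a policy to improved target actions appears in Tangkaratt et al. (2018) and, with constraints, in Lin et al. (2021).
- Generalized inverses for nonisolated solutions go back to Ben-Israel (1966). Zeng (2021) proves quadratic convergence with a truncated inverse for smooth equations.
- Yamashita and Fukushima (2001) replace nonsingularity by an error bound.
- Newton methods for nonsmooth maps, including remainders measured in an integral norm, are developed by Qi and Sun (1993) and Ulbrich (2002).

The contributions are threefold:

1. We prove a local convergence theorem that permits kinks, active constraints and nonisolated optimal parameters simultaneously (Theorem 1). Convergence of the iterates is part of the conclusion, and the order is sharp.
2. We show that the theorem's regularity and nondegeneracy conditions hold automatically, with a quadratic rate, at almost every parameter of a Lipschitz subanalytic MPC scheme (Theorem 2). At the remaining parameters, a variant that reuses each critic is superlinear if the optimal action gradient vanishes (Theorem 3).
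3. We prove a lower bound on the number of policy evaluations that Gauss-Newton matches up to one evaluation (Theorem 4).

Like the earlier theorem, the convergence results are local, use exact action-value functions, and assume that the policy class contains an optimal policy.

Section 2 fixes the setting. Section 3 presents the update and the proofs. Section 4 gives examples that delimit the results, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Markov decision processes

Consider a Markov decision process (MDP) with states $s\in\mathcal S\subseteq\mathbb R^{n_s}$, nonempty closed action sets $\mathcal A(s)\subseteq\mathbb R^{n_a}$, reward $R$ and discount factor $0<\gamma<1$. The initial density $\rho_0$ and transition densities $\rho(\cdot|s,a)$ refer to Lebesgue measure, or to counting measure if $\mathcal S$ is finite. "Almost every" (a.e.) refers to the same measure. All functions and selections are taken to be measurable.

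For a deterministic policy with $\pi(s)\in\mathcal A(s)$, write

$$
Q^\pi(s,a)=R(s,a)+\gamma\int V^\pi(s')\rho(s'|s,a)\,ds',\qquad V^\pi(s)=Q^\pi(s,\pi(s)),
$$

and $J(\pi)=\int V^\pi\rho_0\,ds$. An optimal policy $\pi^\star$ and its value functions satisfy

$$
V^\star(s)=Q^\star(s,\pi^\star(s))\ge Q^\star(s,a),\qquad a\in\mathcal A(s).\tag{1}
$$

**Assumption 1.** All $\mathcal A(s)$ lie in an open convex set $\mathcal A_0$. The maps $a\mapsto R(s,a)$ and $a\mapsto\rho(\cdot|s,a)\in L^1$ have $C^3$ extensions to $\mathcal A_0$. Their derivatives of orders zero to three are bounded uniformly in $(s,a)$.

This is a smooth-density assumption of the kind used by Kordabad et al. (2022). It is stated in $L^1$, with bounded rewards and one more action derivative. It requires no smoothness in $s$. The transition condition holds for nondegenerate additive Gaussian noise if the drift has bounded continuous action derivatives of orders one to three.

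Since $|V^\pi|\le\sup|R|/(1-\gamma)$, the first three action derivatives of all $Q^\pi$ are bounded by one constant $L_Q>0$.

We measure functions of the state in the seminorm

$$
[f]=\sup_\nu\int|f(s')|\,\nu(s')\,ds',
$$

where $\nu$ ranges over $\rho_0$ and all $\|\nabla_a^j\rho(\cdot|s,a)\|$ with $j\in\{0,1,2\}$, $s\in\mathcal S$ and $a\in\mathcal A_0$. By Assumption 1, $[1]<\infty$.

Norms are Euclidean or spectral unless indicated. The letter $C$ denotes constants that may depend on the problem, but not on the state or the iterate.

### 2.2. Iterative policy optimization

Let $\pi_\theta(s)\in\mathcal A(s)$ be parameterized by $\theta$ in an open convex set $\Theta\subseteq\mathbb R^{n_\theta}$. Let $P_\theta$ be the closed-loop transition operator. The normalized discounted state distribution is

$$
\mu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\rho_0P_\theta^t .
$$

It is a mixture of $\rho_0$ and transition densities, so $\mathbb E_{\mu_\theta}|f|\le[f]$. Define

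$$
G_\theta(s)=\nabla_\theta\pi_\theta(s),\quad
q_\theta(s)=\nabla_aQ^{\pi_\theta}(s,\pi_\theta(s)),\quad
H_\theta(s)=-\nabla_a^2Q^{\pi_\theta}(s,\pi_\theta(s)).
$$

For smooth policies, the policy gradient (Silver et al., 2014) and the Gauss-Newton matrix are

$$
\nabla J=\frac{\mathbb E_{\mu_\theta}(G_\theta^\top q_\theta)}{1-\gamma},\qquad
M_2=-\frac{\mathbb E_{\mu_\theta}(G_\theta^\top H_\theta G_\theta)}{1-\gamma}.
$$

The iteration analyzed by Brandner et al. (2025) is

$$
\theta_{k+1}=\theta_k-M_2(\theta_k)^{-1}\nabla J(\theta_k).\tag{2}
$$

### 2.3. Parameterized model predictive control as policy

An MPC policy returns the first optimal input of a problem such as

$$
\begin{aligned}
\min_{x,u}\quad&V_{\mathrm f,\theta}(x_{N_p})+\sum_{i=0}^{N_p-1}\ell_\theta(x_i,u_i)\\
\text{s.t.}\quad&x_0=s,\quad x_{i+1}=f^{\mathrm{MPC}}_\theta(x_i,u_i),\quad g_\theta(x_i,u_i)\le0,\quad u_0\in\mathcal A(s).
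\end{aligned}\tag{3}
$$

Slack variables and terminal constraints may be included.

**Assumption 2.** The map $\theta\mapsto\pi_\theta(s)$ is $L$-Lipschitz for every $s$, and $\pi_{\theta^\star}=\pi^\star$ for some $\theta^\star\in\Theta$.

For example, Lipschitz continuity holds if the feasible input set is closed, convex and independent of $\theta$, and the condensed objective is uniformly strongly convex with a gradient that is uniformly Lipschitz in $\theta$. Where the Jacobian does not exist, $G_\theta(s)$ may be any matrix of norm at most $L$. A star denotes evaluation at $\theta^\star$.

Define

$$
\Theta^\star=\{\theta\in\Theta:\pi_\theta=\pi^\star\text{ a.e.}\},\qquad d(\theta)=\operatorname{dist}(\theta,\Theta^\star).
$$

The set $\Theta^\star$ is closed in $\Theta$. Each $\theta$ near $\theta^\star$ therefore has a nearest point in $\Theta^\star$, which is also near $\theta^\star$. Using a countable dense subset of $\Theta^\star$, we obtain a single null set of states outside which

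$$
\|\pi_\theta(s)-\pi^\star(s)\|\le L\,d(\theta)\qquad\text{for all }\theta\in\Theta.\tag{4}
$$

## 3. Gauss-Newton policy optimization for constrained and nonsmooth policies

We first define the update and prove a general convergence theorem. We then verify its conditions for MPC policies, treat the exceptional parameters, and prove the lower bound.

### 3.1. Constrained Gauss-Newton update

For a symmetric matrix $B$ and $\tau>0$, let $B_\tau^+$ invert the eigenvalues that are at least $\tau$ and replace the others by zero. The update is

$$
\theta_{k+1}=\theta_k+B(\theta_k)_\tau^+\,b(\theta_k),\quad
B(\theta)=\mathbb E_{\mu_\theta}(G_\theta^\top W_\theta G_\theta),\quad
b(\theta)=\mathbb E_{\mu_\theta}(G_\theta^\top r_\theta).\tag{5}
$$

We consider two choices of the weight $W_\theta$ and residual $r_\theta$.

**Plain rule.** Set $W_\theta=H_\theta$ and $r_\theta=q_\theta$. If $B(\theta_k)\succeq\tau I$, then (5) is exactly (2).

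**Constrained rule.** Fix $\delta,\kappa>0$. At each state, choose a target action $\hat a_\theta$ that maximizes

$$
\hat Q(a)=q_\theta^\top(a-\pi_\theta)-\tfrac12(a-\pi_\theta)^\top H_\theta(a-\pi_\theta)
\quad\text{over }a\in\mathcal A(s),\ \|a-\pi_\theta\|\le\delta.\tag{6}
$$

Obtain $W_\theta$ from $H_\theta$ by raising all eigenvalues below $\kappa$ to $\kappa$. Set $r_\theta=W_\theta(\hat a_\theta-\pi_\theta)$.

Problem (6) has only $n_a$ variables, and neither rule uses second-order policy derivatives. The rules agree at states where $H_\theta\succeq\kappa I$ and the unconstrained maximizer is feasible in (6).

**Assumption 3.** The condition corresponding to the chosen rule holds.

- *Plain rule:* $q^\star=0$ and $H^\star\succeq0$ a.e.
- *Constrained rule:* there are $m,\delta_0>0$ such that, for all $s$ and all $a\in\mathcal A(s)$ with $\|a-\pi^\star(s)\|\le\delta_0$,
$$
V^\star(s)-Q^\star(s,a)\ge m\|a-\pi^\star(s)\|^2 .
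$$
The radius satisfies $\delta\le\min\{\delta_0/2,\,m/(4L_Q)\}$.

The first condition holds for interior optimal actions. The second allows $q^\star\ne0$ and requires neither convex action sets nor strict complementarity.

To quantify kinks, define for $\theta\neq\bar\theta$

$$
\Delta(s;\theta,\bar\theta)=\|G_\theta-G_{\bar\theta}\|+
\frac{\|\pi_\theta-\pi_{\bar\theta}-G_{\bar\theta}(\theta-\bar\theta)\|}{\|\theta-\bar\theta\|},
$$

and set $\Delta=0$ for $\theta=\bar\theta$. We always have $\Delta\le4L$.

**Assumption 4.** There are an open neighborhood $U$ of $\theta^\star$, a constant $\sigma>0$, and a nondecreasing function $\omega(t)\ge t$ with $\omega(t)\to0$ as $t\downarrow0$, such that the following hold.

(a) For every $\bar\theta\in\Theta^\star\cap U$, the policy is differentiable at $\bar\theta$ for a.e. state, and

$$
[\Delta(\cdot;\theta,\bar\theta)]\le\omega(\|\theta-\bar\theta\|),\qquad\theta\in U.
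$$

(b) For all $\theta\in U$,

$$
\mathcal E(\theta):=\mathbb E_{\mu^\star}\big((\pi_\theta-\pi^\star)^\top W^\star(\pi_\theta-\pi^\star)\big)\ge\sigma\,d(\theta)^2 .
$$

Part (a) allows Jacobian jumps arbitrarily close to $\theta^\star$, provided that they affect few states. Part (b) allows a continuum of optimal parameters. Section 3.3 shows that both parts hold generically.

### 3.2. Local convergence

The first lemma shows that the critic is more accurate than the policy it evaluates. At an active constraint, the loss at a single state can be of first order in the parameter error. Feasibility of the whole policy family removes this first-order term on average.

Define the one-step loss

$$
\Gamma_\theta(s)=V^\star(s)-Q^\star(s,\pi_\theta(s))\ge0 .
$$

**Lemma 1.** Under Assumptions 1 and 2, for $j=1,2$ and all $(s,a)$,

$$
\|\nabla_a^j(Q^\star-Q^{\pi_\theta})(s,a)\|\le C[\Gamma_\theta],\quad
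J(\theta^\star)-J(\theta)\le C[\Gamma_\theta],\quad
\|\mu_\theta-\mu^\star\|_{L^1}\le Cd(\theta).\tag{7}
$$

If Assumption 4(a) also holds, then near $\theta^\star$, with $d=d(\theta)$,

$$
[\Gamma_\theta]\le Cd\,\omega(d).\tag{8}
$$

*Proof.* The difference $Y=V^\star-V^{\pi_\theta}$ satisfies $Y=\Gamma_\theta+\gamma P_\theta Y$. This is the performance difference identity (Kakade and Langford, 2002). Since $0\le P_\theta\Gamma_\theta\le[\Gamma_\theta]$ pointwise, iterating the identity gives

$$
0\le Y\le\Gamma_\theta+\frac{\gamma}{1-\gamma}[\Gamma_\theta].
$$

Hence $[Y]\le C[\Gamma_\theta]$. The first two bounds follow from

$$
\nabla_a^j(Q^\star-Q^{\pi_\theta})=\gamma\int Y\,\nabla_a^j\rho\,ds',\qquad
J(\theta^\star)-J(\theta)=\int Y\rho_0\,ds .
$$

Next, $\mu_\theta=(1-\gamma)\rho_0+\gamma\mu_\theta P_\theta$ implies

$$
(1-\gamma)\|\mu_\theta-\mu^\star\|_{L^1}\le\gamma\|\mu^\star(P_\theta-P^\star)\|_{L^1}.
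$$

The right side is at most $Cd$ by (4) and Assumption 1.

For (8), let $\bar\theta\in\Theta^\star$ be nearest to $\theta$. All policies are feasible. Thus, for a.e. $s$, (1) shows that $\theta'\mapsto Q^\star(s,\pi_{\theta'}(s))$ has a maximum at the interior point $\bar\theta$. Differentiation gives $(q^\star)^\top G_{\bar\theta}=0$. Taylor's theorem now yields

$$
\Gamma_\theta\le|(q^\star)^\top(\pi_\theta-\pi^\star)|+Cd^2\le Cd\,\big(\Delta(\cdot;\theta,\bar\theta)+d\big)\quad\text{a.e.}
$$

Taking the seminorm proves (8). ∎

**Lemma 2.** Let Assumptions 1–3 hold. For the constrained rule, at every state with $\|\pi_\theta-\pi^\star\|\le\delta$,

$$
\|\hat a_\theta-\pi^\star\|\le C\big(\|\pi_\theta-\pi^\star\|^2+[\Gamma_\theta]\big).\tag{9}
$$

If Assumption 4(a) also holds, then for either rule and $\theta$ near $\theta^\star$,

$$
\|W_\theta-W^\star\|\le Cd,\qquad\|r_\theta-W^\star(\pi^\star-\pi_\theta)\|\le Cd\,\omega(d)\tag{10}
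$$

outside a null set of states that does not depend on $\theta$.

*Proof.* Fix the state and put $x=\|\hat a_\theta-\pi^\star\|$ and $y=\|\pi_\theta-\pi^\star\|$. Then $x\le2\delta\le\delta_0$, and $\pi^\star$ is feasible in (6). Following the usual perturbation argument under quadratic growth (Bonnans and Shapiro, 2000), we obtain

$$
mx^2\le Q^\star(\pi^\star)-Q^\star(\hat a_\theta)
\le(\hat Q-Q^\star)(\hat a_\theta)-(\hat Q-Q^\star)(\pi^\star).
$$

On the segment between these two actions, Taylor's theorem and (7) give

$$
\|\nabla_a(\hat Q-Q^\star)\|\le\tfrac12L_Q(x+y)^2+C[\Gamma_\theta].
$$

Consequently $mx\le L_Qx^2+L_Qy^2+C[\Gamma_\theta]$. Since $L_Qx\le m/2$, this proves (9).

Equations (4), (7) and (8) give $\|H_\theta-H^\star\|\le Cd$. Raising eigenvalues to $\kappa$ is the Frobenius projection onto the convex set $\{W\succeq\kappa I\}$, so it is Lipschitz. This proves the first bound in (10).

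For the constrained rule, the second bound follows from (8), (9) and

$$
r_\theta-W^\star(\pi^\star-\pi_\theta)=W_\theta(\hat a_\theta-\pi^\star)+(W_\theta-W^\star)(\pi^\star-\pi_\theta).
$$

For the plain rule, $q^\star=0$ and (7) give

$$
q_\theta=H^\star(\pi^\star-\pi_\theta)+O(d^2+[\Gamma_\theta]),
$$

and (8) completes the proof. ∎

We next describe the limiting matrices

$$
\bar B(\theta)=\mathbb E_{\mu^\star}(G_\theta^\top W^\star G_\theta)\succeq0 .
$$

For $\bar\theta\in\Theta^\star\cap U$, we have $\pi_{\bar\theta+h}-\pi^\star=G_{\bar\theta}h+\xi$ a.e., with $\|\xi\|\le\|h\|\Delta$. Assumption 4(a) and $\Delta\le4L$ therefore imply

$$
|\mathcal E(\bar\theta+h)-h^\top\bar B(\bar\theta)h|\le C\omega(\|h\|)\|h\|^2,\qquad\bar\theta+h\in U.\tag{11}
$$

**Lemma 3.** Under Assumptions 1–4, let $\bar\theta\in\Theta^\star\cap U$ and $\bar B=\bar B(\bar\theta)$.

(a) If $\bar Bv=0$, then $d(\bar\theta+tv)=o(|t|)$.

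(b) Every nonzero eigenvalue of $\bar B$ is at least $\sigma$.

(c) If $\bar\theta$ is a nearest point of $\Theta^\star$ to $\theta$, then $\bar\theta-\theta\in\operatorname{range}\bar B$.

*Proof.* Part (a) follows from (11) and Assumption 4(b).

For (b), take a unit eigenvector $v$ with eigenvalue $\lambda>0$. For small $t>0$, let $\bar\theta+tu_t\in\Theta^\star$ be nearest to $\bar\theta+tv$. Then $\|u_t\|\le2$. Since $\mathcal E$ vanishes on $\Theta^\star$, (11) gives

$$
\lambda(v^\top u_t)^2\le u_t^\top\bar Bu_t\to0 .
$$

Thus $d(\bar\theta+tv)=t\|v-u_t\|\ge t(1-o(1))$. Applying (11) and Assumption 4(b) at $\bar\theta+tv$ yields $\lambda\ge\sigma$.

For (c), let $v\in\ker\bar B$. By (a), $\Theta^\star$ contains points $\bar\theta+tv+o(|t|)$ for both signs of $t$. None is closer to $\theta$ than $\bar\theta$, so $v^\top(\bar\theta-\theta)=0$. ∎

The following estimate is an elementary form of the eigenspace perturbation bound of Davis and Kahan (1970).

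**Lemma 4.** Let $\bar B\succeq0$ have all nonzero eigenvalues at least $2\tau$, and let $e\in\operatorname{range}\bar B$. Suppose that $B$ is symmetric and

$$
\|B-\bar B\|\le\eta\le\tau,\qquad\|b-\bar Be\|\le\eta\|e\|.
$$

Then $\|B_\tau^+b-e\|\le3\eta\|e\|/\tau$.

*Proof.* Let $\Pi$ project onto the discarded eigenspaces of $B$. Their eigenvalues lie in $[-\eta,\tau)$, so $\|B\Pi\|\le\tau$. Let $\bar B^+$ be the Moore-Penrose inverse and $\bar P=\bar B\bar B^+$. Then

$$
\Pi\bar P=\Pi(\bar B-B)\bar B^++(B\Pi)(\Pi\bar P)\bar B^+ .
$$

Hence $\|\Pi\bar P\|\le\eta/(2\tau)+\|\Pi\bar P\|/2$, which gives $\|\Pi e\|\le\eta\|e\|/\tau$. Finally,

$$
B_\tau^+b-e=B_\tau^+(b-Be)-\Pi e,
$$

and the first term has norm at most $2\eta\|e\|/\tau$. ∎

**Theorem 1.** Let Assumptions 1–4 hold and let $0<\tau\le\sigma/4$. For every $\theta_0$ sufficiently close to $\theta^\star$, iteration (5) converges to some $\theta_\infty\in\Theta^\star$, and

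$$
\|\theta_{k+1}-\theta_\infty\|\le C\,\omega(\|\theta_k-\theta_\infty\|)\,\|\theta_k-\theta_\infty\|.\tag{12}
$$

The convergence is Q-superlinear. It is Q-quadratic if $\omega(t)=O(t)$.

*Proof.* Fix $\theta$ near $\theta^\star$, let $\bar\theta\in\Theta^\star$ be nearest to it, and put $e=\bar\theta-\theta$ and $d=\|e\|$. If $d=0$, then (10) gives $b(\theta)=0$, and the iteration is stationary.

Otherwise, write $\bar G=G_{\bar\theta}$ and $\Delta=\Delta(\cdot;\theta,\bar\theta)$. We have $\|G_\theta-\bar G\|\le\Delta$ and $\|\pi^\star-\pi_\theta-\bar Ge\|\le d\Delta$. Together with (10), this gives

$$
\begin{aligned}
\|G_\theta^\top W_\theta G_\theta-\bar G^\top W^\star\bar G\|&\le C(\Delta+\omega(d)),\\
\|G_\theta^\top r_\theta-\bar G^\top W^\star\bar Ge\|&\le Cd\,(\Delta+\omega(d)).
\end{aligned}\tag{13}
$$

Integrate with respect to $\mu_\theta$ and use $\mathbb E_{\mu_\theta}\Delta\le\omega(d)$. Then use (7) to replace $\mu_\theta$ by $\mu^\star$ in the expectation of $\bar G^\top W^\star\bar G$. The result is

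$$
\|B(\theta)-\bar B(\bar\theta)\|\le C\omega(d),\qquad
\|b(\theta)-\bar B(\bar\theta)e\|\le C\omega(d)\,d .
$$

For small $d$, Lemmas 3 and 4 show that the next iterate satisfies

$$
\|\theta^+-\bar\theta\|\le C\omega(d)\,d.\tag{14}
$$

Choose a ball around $\theta^\star$ on which (14) holds with $C\omega(d)\le1/2$, and write $d_k=d(\theta_k)$. While the iterates remain in this ball,

$$
d_{k+1}\le d_k/2,\qquad\|\theta_{k+1}-\theta_k\|\le3d_k/2 .
$$

Their total displacement is at most $3d_0$. By induction they never leave the ball if $\theta_0$ is close enough to its center. They therefore converge to a point $\theta_\infty\in\Theta^\star$, with

$$
d_k\le\|\theta_k-\theta_\infty\|\le3d_k .
$$

Combining this with (14) proves (12). ∎

**Corollary 1.** Let Assumptions 1–3 hold for the plain rule. If $\nabla_\theta^2\pi_\theta$ is uniformly bounded and $M_2(\theta^\star)\prec0$, then iteration (2) converges locally Q-quadratically.

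*Proof.* Assumption 4(a) holds with $\omega(t)=Ct$. Since $\bar B(\theta^\star)\succ0$, (11) gives Assumption 4(b). The matrix $B$ is continuous at $\theta^\star$ by the proof of Theorem 1. For small $\tau$, no eigenvalue is therefore discarded near $\theta^\star$, and (5) equals (2). ∎

The state expectations in (5) can also be replaced by averages over a stored batch. The benefit of using the same samples in the matrix and the right-hand side is studied for natural gradients by Goldshlager et al. (2025).

**Corollary 2.** In Theorem 1, suppose also that for a.e. $s$ the policy is $C^2$ in a neighborhood of $\theta^\star$, which may depend on $s$. Let $0<\beta<1$ and $N\ge C\log(2/\beta)$. Draw $N$ independent states from $\mu_{\theta_0}$ once, and use their averages in every update (5). For $\theta_0$ close enough to $\theta^\star$, the conclusion of Theorem 1 holds with probability at least $1-\beta$. The neighborhood and the constant in (12) may depend on $N$ and $\beta$.

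*Proof.* First draw the states $s_i$ from $\mu^\star$, and let $\tilde B$ be the sample version of $\bar B$. Hoeffding's inequality, applied to each entry, gives

$$
\|\tilde B(\theta^\star)-\bar B(\theta^\star)\|\le\sigma/4
$$

with probability at least $1-\beta/3$. Choose $L_2$ so large that, with probability at least $1-\beta/3$, all sampled Jacobians exist and are $L_2$-Lipschitz within distance $1/L_2$ of $\theta^\star$. Almost surely, the samples avoid the null sets in (4) and Lemma 2. By (7), the intersection of these events has probability at least $1-\beta$ under sampling from $\mu_{\theta_0}$, provided that $Nd(\theta_0)$ is small enough.

On this event, continuity gives $\|\tilde B(\bar\theta)-\bar B(\bar\theta)\|\le\sigma/2$ for all $\bar\theta\in\Theta^\star$ in a deterministic neighborhood of $\theta^\star$. If $\bar B(\bar\theta)v=0$, then Lemma 3(a) and (4) give $G_{\bar\theta}(s_i)v=0$ for every $i$. Hence the two matrices have the same range, and the nonzero eigenvalues of $\tilde B(\bar\theta)$ are at least $\sigma/2\ge2\tau$.

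Finally, $\Delta(s_i;\theta,\bar\theta)\le2L_2d$. Averaging (13) and applying Lemma 4 with $\tilde B(\bar\theta)$ gives (14). The rest of the proof of Theorem 1 is unchanged. ∎

### 3.3. Generic quadratic convergence for MPC policies

A set or function is *globally subanalytic* if it can be defined by a first-order formula from polynomials and analytic functions restricted to compact boxes. If the data of (3) are globally subanalytic and the optimal first input exists and is unique, then the policy is globally subanalytic, because optimality is expressed by such a formula. This includes quadratic programming MPC, polynomial MPC, and analytic models on compact operating ranges.

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, which also contains the exponential function. We use three known facts.

- **(F1)** A definable subset of $\mathbb R^n$ is null if and only if it has empty interior. In that case its closure is null. A definable function is $C^2$ on an open definable set whose complement in its domain is null.
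- **(F2)** For a definable family of real functions of one variable, each domain can be divided into a uniformly bounded number of points and intervals on which the function is monotone.
- **(F3)** If $h(x,s)$ is globally subanalytic and integrable in $s$ for every $x$, then $x\mapsto\int h(x,s)\,ds$ is definable.

For (F1) and (F2), see van den Dries and Miller (1996). For (F3), see Comte et al. (2000) and Cluckers and Miller (2011, Theorem 1.3).

Let $w(s)=(1+\|s\|^2)^{-n_s}$. This function is positive, integrable and semialgebraic.

**Assumption 5.** The reference measure is Lebesgue measure. The sets $\Theta,\mathcal S$ and the map $(\theta,s)\mapsto\pi_\theta(s)$ are globally subanalytic. The functions $\rho_0$ and $\|\nabla_a^j\rho(\cdot|s,a)\|$, for $j\le2$, are bounded by a fixed multiple of $w$.

The last condition gives $[f]\le C\int|f|w\,ds$. It holds on bounded state spaces when these functions are uniformly bounded. It also holds in the Gaussian example of Section 2.1 if the drift is bounded and the initial distribution is Gaussian.

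**Theorem 2.** For every globally subanalytic policy class that is uniformly Lipschitz in $\theta$, there is a relatively closed null set $Z\subset\Theta$, depending only on that class, with the following property.

Consider any MDP for which Assumptions 1–3 and 5 hold, with $\theta^\star\notin Z$ and $\rho_0>0$ a.e. For the plain rule, assume also that $H^\star\succ0$ a.e. Then Assumption 4 holds with $\omega(t)=Ct$. Consequently, for every sufficiently small $\tau>0$, iteration (5) converges locally to an optimal parameter and

$$
\|\theta_{k+1}-\theta_\infty\|\le C\|\theta_k-\theta_\infty\|^2 .
$$

Corollary 2 also applies with this rate.

*Proof.* **Step 1: differentiability at almost every state.** By (F1), in its globally subanalytic version, the policy is $C^2$ on an open globally subanalytic set $\Omega\subseteq\Theta\times\mathcal S$ with null complement. Consider the parameters for which the slice of this complement has nonempty interior. They form a definable set, which is null by Fubini's theorem. Let $Z_1$ be its closure in $\Theta$.

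For $\theta\notin Z_1$, we have $(\theta,s)\in\Omega$ for a.e. $s$. This proves the differentiability conditions in Assumption 4(a) and Corollary 2. In the rest of the proof, set $G_\theta(s)=0$ outside $\Omega$. For $\theta\notin Z_1$, this changes no integral.

**Step 2: Lipschitz continuity of the Jacobian in the mean.** By (F3), the pseudometric

$$
\phi(\theta,\theta')=\int\|G_\theta(s)-G_{\theta'}(s)\|\,w(s)\,ds
$$

is definable. Since $\|G_\theta\|\le L$, (F2) bounds the total variation of $G_\theta(s)$ along each coordinate line in $\Theta$, uniformly in the line and in $s$. Integration over $s$ shows that each such line has finite length with respect to $\phi$.

The accumulated length is a monotone function, so it has a finite derivative almost everywhere. Its increments bound $\phi$. Therefore the definable functions

$$
\Lambda_i(\theta)=\limsup_{t\to0}\frac{\phi(\theta,\theta+t\mathbf e_i)}{|t|},\qquad i=1,\dots,n_\theta,
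$$

are finite almost everywhere. By (F1), they are finite and continuous outside a relatively closed null set $Z_2$.

Take a small cube around $\theta^\star\notin Z_1\cup Z_2$ that avoids both sets and on which all $\Lambda_i\le\Lambda$. Within this cube, the function $t\mapsto\phi(\theta,\theta+t\mathbf e_i)$ has all Dini derivatives bounded in absolute value by $\Lambda$. It is therefore $\Lambda$-Lipschitz. Changing one coordinate at a time gives

$$
\phi(\theta,\theta')\le\Lambda\|\theta-\theta'\|_1.\tag{15}
$$

For two points of the cube, put $\theta_t=\bar\theta+t(\theta-\bar\theta)$. Step 1 and Fubini's theorem show that, for a.e. $s$, the point $(\theta_t,s)$ lies in $\Omega$ for a.e. $t$. Since the policy is Lipschitz,

$$
\pi_\theta-\pi_{\bar\theta}=\int_0^1G_{\theta_t}(\theta-\bar\theta)\,dt\quad\text{a.e.}
$$

Consequently,

$$
[\Delta(\cdot;\theta,\bar\theta)]\le C\Big(\phi(\theta,\bar\theta)+\int_0^1\phi(\theta_t,\bar\theta)\,dt\Big)\le C\|\theta-\bar\theta\|.
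$$

This is Assumption 4(a) with a linear modulus.

**Step 3: the error bound.** The matrix $F(\theta)=\int G_\theta^\top G_\theta\,w\,ds$ is definable. Its rank is locally constant outside a relatively closed null set $Z_3$. Set $Z=Z_1\cup Z_2\cup Z_3$. This construction uses only the policy class.

Let $n_r$ be the rank near $\theta^\star\notin Z$. The slices of $\Omega$ are open and $G$ is continuous on $\Omega$, so

$$
\mathcal N(\theta):=\ker F(\theta)=\bigcap_{s:\,(\theta,s)\in\Omega}\ker G_\theta(s).
$$

Choose $n_r$ independent rows from the matrices $G_{\theta^\star}(s)$ in this intersection. The corresponding scalar policy components form a $C^2$ submersion $\Psi$ near $\theta^\star$. We have $\mathcal N(\theta)\subseteq\ker\nabla\Psi(\theta)$, and equality follows by comparing dimensions.

A small connected piece $\mathcal M$ of the level set of $\Psi$ through $\theta^\star$ is thus a manifold with tangent spaces $\mathcal N(\theta)$. If $n_r=0$, take $\mathcal M$ to be a small ball. Along any $C^1$ curve in $\mathcal M$, the Fubini argument of Step 2 shows that, for a.e. state, the policy has derivative zero almost everywhere. It is therefore constant along the curve, and $\mathcal M\subseteq\Theta^\star$.

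Under either rule, $W^\star\succ0$ a.e. Also, $\mu^\star\ge(1-\gamma)\rho_0>0$ a.e. Hence $\ker\bar B(\theta)=\mathcal N(\theta)$. The matrix $\bar B$ is continuous by (15) and has constant rank. Its nonzero eigenvalues are therefore bounded below by some $2\sigma>0$ near $\theta^\star$.

Let $\tilde\theta\in\mathcal M$ be nearest to $\theta$, and put $h=\theta-\tilde\theta$. Then $h\perp\mathcal N(\tilde\theta)$. Estimate (11), which did not use Assumption 4(b), gives

$$
\mathcal E(\theta)\ge2\sigma\|h\|^2-C\|h\|^3\ge\sigma\|h\|^2\ge\sigma\,d(\theta)^2
$$

for $\theta$ close enough to $\theta^\star$. This proves Assumption 4(b), and Theorem 1 applies. ∎

### 3.4. Exceptional optimal parameters

At parameters in $Z$, one Gauss-Newton step per critic need not give superlinear convergence, as Section 4.3 shows. We can recover it by fitting the targets to stationarity before evaluating a new policy.

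Let $\mathcal D\subset\Theta$ be a compact box containing $\theta^\star$. Let $\iota_{\mathcal D}$ be zero on $\mathcal D$ and infinite elsewhere. Define

$$
f(\theta)=\tfrac12\int\|\pi_\theta-\pi^\star\|^2w\,ds,\qquad
f_k(\theta)=\tfrac12\int\|\pi_\theta-\hat a_{\theta_k}\|^2w\,ds .
$$

Choose any $\theta_{k+1}\in\mathcal D$ such that

$$
f_k(\theta_{k+1})\le f_k(\theta_k),\qquad0\in\partial(f_k+\iota_{\mathcal D})(\theta_{k+1}),\tag{16}
$$

where $\partial$ is the limiting subdifferential. Such points exist, and global minimization is not required. The fit needs further MPC solutions but no further policy evaluation.

We use the nonsmooth Kurdyka-Łojasiewicz inequality of Bolte et al. (2007). Let $\Phi\ge0$ be lower semicontinuous and definable, with bounded domain. Then there are $t_0>0$ and a continuous, increasing, definable function $\psi$ on $[0,t_0)$, which is $C^1$ on $(0,t_0)$ and has $\psi(0)=0$, such that

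$$
\psi'(\Phi(\theta))\|\xi\|\ge1\quad\text{whenever }0<\Phi(\theta)<t_0,\ \xi\in\partial\Phi(\theta).\tag{17}
$$

**Theorem 3.** Let Assumptions 1–3 and 5 hold for the constrained rule, and suppose that $q^\star=0$ a.e. No condition is placed on the location of $\theta^\star$ relative to $Z$. If $\theta_0\in\mathcal D$ and $f(\theta_0)$ is small enough, every sequence satisfying (16) either reaches $\Theta^\star$ or satisfies

$$
f(\theta_{k+1})/f(\theta_k)\to0 .
$$

Moreover, $J(\theta^\star)-J(\theta_k)\le Cf(\theta_k)$.

*Proof.* Since $q^\star=0$, Taylor's theorem gives $[\Gamma_\theta]\le Cf(\theta)$. The bound on $J$ follows from (7).

By compactness, small $f(\theta_k)$ implies small $d(\theta_k)$. Thus (9) applies a.e. and gives

$$
\|\hat a_{\theta_k}-\pi^\star\|_{L^1(w)}\le Cf(\theta_k),\qquad
\|\hat a_{\theta_k}-\pi^\star\|_{L^2(w)}^2\le Cf(\theta_k).
$$

The second bound, the descent condition in (16) and the triangle inequality imply

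$$
f(\theta_{k+1})\le Cf(\theta_k).\tag{18}
$$

Up to an additive constant,

$$
f_k(\theta)-f(\theta)=\int(\pi_\theta-\pi^\star)^\top(\pi^\star-\hat a_{\theta_k})\,w\,ds .
$$

This difference is $Cf(\theta_k)$-Lipschitz by the first bound. The sum rule for a Lipschitz perturbation (Rockafellar and Wets, 1998, Exercise 10.10) and (16) therefore provide

$$
\xi\in\partial(f+\iota_{\mathcal D})(\theta_{k+1}),\qquad\|\xi\|\le Cf(\theta_k).
$$

The function $f+\iota_{\mathcal D}$ is definable by (F3). If $t=f(\theta_{k+1})>0$, then (18) ensures $t<t_0$, and (17) gives

$$
f(\theta_{k+1})\le C\,t\psi'(t)\,f(\theta_k).
$$

By (F2), $\psi'$ is monotone near zero. It is thus either bounded there or satisfies $t\psi'(t)\le\psi(t)$. In both cases $t\psi'(t)\to0$. By (18), the contraction factor is at most $1/2$ when $f(\theta_k)$ is small. Induction gives $f(\theta_k)\to0$, and the factor then tends to zero. ∎

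### 3.5. Optimality of the quadratic rate

Could a method do better by retaining all earlier critics or using their higher derivatives? We answer this with a resisting oracle in the sense of Nemirovski and Yudin (1983).

For $0<\epsilon\le1/2$, let $\mathcal C_\epsilon$ be the class of finite-state MDPs with the following properties:

- The action set is $[-1,1]$, $\gamma=1/2$, and $\rho_0$ is uniform.
- The reward is $-a^2/2$ plus a state-dependent linear function of $a$.
- The transition probabilities are affine in $a$.
- For the parameterization $\pi_\theta(s)=\theta_s$, the optimum satisfies $\|\theta^\star\|_\infty\le\epsilon$.

A *policy evaluation* at $\theta\in[-1,1]^{\mathcal S}$ returns the entire function $Q^{\pi_\theta}$ and the distribution $\mu_\theta$. An algorithm knows the class and the state set, and learns about the MDP only through such evaluations. This covers deterministic gradient, momentum and secant methods, policy iteration, and the approximate Newton method of Kordabad et al. (2022). It does not provide the exact Hessian of $J$.

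**Theorem 4.** Let $K\ge1$.

(a) On every MDP in $\mathcal C_\epsilon$, iteration (2) started at zero satisfies, after $K$ evaluations,

$$
\|\theta_K-\theta^\star\|_\infty\le4(\epsilon/4)^{2^K}.
$$

(b) For every deterministic algorithm using $K$ evaluations, there is an MDP in $\mathcal C_\epsilon$ with $8K(K+1)$ states on which its output $\hat\theta$ satisfies

$$
\|\hat\theta-\theta^\star\|_\infty\ge16(\epsilon/16)^{2^K}.
$$

In particular, Gauss-Newton with $K+1$ evaluations has a smaller worst-case error than every deterministic algorithm with $K$ evaluations.

*Proof.* **(a)** Here $H_\theta=1$ and $B(\theta)=\operatorname{diag}(\mu_\theta)\succ0$. Each component of the next iterate is the unconstrained maximizer of $Q^{\pi_\theta}(s,\cdot)$. The bound is therefore the classical estimate for policy iteration, which we derive with constants.

We have $\Gamma_\theta(s)=(\theta_s-\theta_s^\star)^2/2$, so

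$$
0\le Y=V^\star-V^{\pi_\theta}\le\|\theta-\theta^\star\|_\infty^2 .
$$

The vector $\partial_a\rho(\cdot|s,a)$ sums to zero. Its $\ell^1$ norm is at most one, because the probabilities are nonnegative at $a=\pm1$. Hence

$$
|\theta_s^+-\theta_s^\star|=\tfrac12\Big|\sum_{s'}Y(s')\,\partial_a\rho(s'|s,a)\Big|\le\tfrac14\|\theta-\theta^\star\|_\infty^2 .
$$

Induction proves (a). The iterates remain feasible since $\epsilon+\epsilon^2/4<1$.

**(b) Construction.** Arrange the states $(j,i)$ in layers $j=1,\dots,K+1$, each of size $n=8K$. The MDP is specified by vectors $u^1,\dots,u^{K+1}$ and $v^1,\dots,v^K$ in $[-1,1]^n$, with $v^j\perp\mathbf1$.

At $(1,i)$, the reward is $-a^2/2+\epsilon u_i^1a$, and the next state is uniform in layer one. At $(j,i)$ with $j\ge2$, the reward is $-a^2/2$, and the next state is $(j-1,i')$ with probability

$$
\frac{1+a\,u_i^jv_{i'}^{j-1}}{n}.
$$

For any policy, let $V_j\in\mathbb R^n$ be its values on layer $j$. Its action-value function has the form

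$$
Q((j,i),a)=c_j-\tfrac12a^2+t_ju_i^ja.\tag{19}
$$

Here $t_1=\epsilon$ and $c_1=\mathbf1^\top V_1/(2n)$, while

$$
t_{j+1}=\frac{(v^j)^\top V_j}{2n},\qquad c_{j+1}=\frac{\mathbf1^\top V_j}{2n}.\tag{20}
$$

**Choice of the vectors.** Let $x^{l,j}\in[-1,1]^n$ be the actions that query $l$ assigns to layer $j$. After receiving query $j\le K$, and before answering it, choose $u^j,v^j$ so that

$$
v^j\perp\mathbf1,\qquad v^j\perp x^{l,j}\odot x^{l,j},\qquad u^j\perp x^{l,j}\quad(l\le j),\qquad v^j\odot u^j=u^j,\tag{21}
$$

and $\|u^j\|^2\ge n/4$. The symbol $\odot$ denotes the entrywise product.

To see that this is possible, note that a vertex of the cube $[-1,1]^n$ intersected with $p$ homogeneous linear equations has at least $n-p$ entries equal to $\pm1$. Choose $v^j$ as such a vertex for its at most $K+1$ equations. After a sign change, at least $(n-K-1)/2$ of its entries equal $1$. Choose $u^j$ in the same way, supported on these entries and subject to its at most $K$ equations. Then

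$$
\|u^j\|^2\ge\frac{n-K-1}{2}-K\ge2K=\frac n4 .
$$

After the last query, choose $u^{K+1}$ orthogonal to $x^{1,K+1},\dots,x^{K,K+1}$, with $\|u^{K+1}\|_\infty=1$.

**Consistency of the answers.** We show that the answer to query $l$ does not depend on the vectors chosen later, as long as they satisfy these conditions. For $l\le j\le K$, equations (19) and (21) give, under that query,

$$
(v^j)^\top V_j=c_j(v^j)^\top\mathbf1-\tfrac12(v^j)^\top(x^{l,j}\odot x^{l,j})+t_j(u^j)^\top x^{l,j}=0 .
$$

Thus $t_j=0$ on all layers $j>l$. By (19) and (20), the action-value function on these layers is determined without the later vectors. On the other layers it depends only on vectors already chosen.

For $j>l$, the condition $u^j\perp x^{l,j}$ also shows that the uniform distribution on layer $j$ is sent to the uniform distribution on layer $j-1$. Starting from $\rho_0$, the distribution therefore stays uniform within each layer $j\ge l$ at every time. The layer masses do not depend on the vectors. All remaining transitions involve only vectors already chosen, so $\mu_\theta$ is determined as well.

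The oracle can therefore answer each query as if all later vectors were zero. Every answer is correct for the final MDP, for either sign of $u^{K+1}$.

**Size of the hidden optimum.** Let $t_j^\star$ be the coefficients in (19) under the optimal policy. Whenever $0\le t_j^\star\le\epsilon$, the optimal actions on layer $j$ are $t_j^\star u^j$, and

$$
V_j^\star=c_j^\star\mathbf1+\tfrac12(t_j^\star)^2\,u^j\odot u^j .
$$

For $j\le K$, equations (20) and (21) give

$$
t_{j+1}^\star=\frac{\|u^j\|^2}{4n}(t_j^\star)^2\in\Big[\frac{(t_j^\star)^2}{16},\ \frac{(t_j^\star)^2}{4}\Big].
$$

By induction, the MDP belongs to $\mathcal C_\epsilon$ and $t_{K+1}^\star\ge16(\epsilon/16)^{2^K}$. The two signs of $u^{K+1}$ produce identical answers, but their optimal parameters are $2t_{K+1}^\star$ apart in the maximum norm. The output has error at least $t_{K+1}^\star$ for one of them.

The final assertion follows from

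$$
4(\epsilon/4)^{2^{K+1}}=4(\epsilon^2/16)^{2^K}<16(\epsilon/16)^{2^K}.\qquad∎
$$

The hard instance grows with $K$. Theorem 4 therefore concerns guarantees that are uniform in the dimension, and does not exclude faster asymptotic rates in a fixed dimension.

## 4. Analytical case studies

In these examples the next state is drawn from $\rho_0$, independently of the current state and action. Hence $\mu_\theta=\rho_0$, and $Q^\pi$ differs from $R$ by a constant.

### 4.1. Active input constraint

Let $\mathcal A$ be the unit disc and $R(a)=-\frac12\|a-(c,0)\|^2$, with $c>1$. The one-step MPC scheme that minimizes $\|u-2(\cos\theta,\sin\theta)\|^2$ over the disc gives

$$
\pi_\theta=(\cos\theta,\sin\theta).
$$

This policy is smooth and is optimal at $\theta^\star=0$. However, $q^\star=(c-1,0)\ne0$, and

$$
(1-\gamma)J''(0)=-c,\qquad(1-\gamma)M_2(0)=-1 .
$$

The Gauss-Newton matrix is thus not the Hessian at the optimum. Iteration (2) becomes

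$$
\theta^+=\theta-c\sin\theta .
$$

It converges only linearly for $1<c<2$, and the optimum is repelling for $c>2$.

For small $\theta$, the constrained rule has target $(1,0)$ and gives $\theta^+=\theta-\sin\theta$ for every $c>1$. It restores fast convergence without using a second policy derivative.

### 4.2. Policy with kinks

Let $\mathcal S=(0,1)$ and $\rho_0(s)=\alpha s^{\alpha-1}$, with $0<\alpha\le1$. Take $\mathcal A=[-2,2]$, $R(a)=-a^2/2$, and

$$
\pi_\theta(s)=\theta+\max\{0,\theta-s\},\qquad|\theta|<1 .
$$

The optimum is $\theta^\star=0$. The quantity $\Delta(s;\theta,0)$ is at most two and vanishes for $s>\theta$. Assumption 4 therefore holds with $\omega(t)=2t^\alpha$ for small $t$.

For $\theta>0$, the Jacobian equals two on $s<\theta$ and one on $s>\theta$. The plain update is

$$
\theta^+=\frac{\mathbb E\big(G_\theta(G_\theta\theta-\pi_\theta)\big)}{\mathbb E(G_\theta^2)}
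=\frac{2\alpha}{1+\alpha}\,\frac{\theta^{1+\alpha}}{1+3\theta^\alpha}.
$$

Thus (12) is attained up to a constant for every order in $(1,2]$. For $\alpha=1$, the convergence is quadratic even though every neighborhood of the optimum contains kinks for a set of states of positive probability.

### 4.3. Degenerate parameterization

Keep the reward of Section 4.2, take uniform states, and set $\pi_\theta(s)=\theta^3$. Assumption 4(b) fails at zero, and (2) gives $\theta^+=2\theta/3$. With a fixed eigenvalue cutoff, the iteration stops moving near zero. The exceptional set in Theorem 2 therefore cannot be omitted. Theorem 3 does apply to this example.

## 5. Conclusion and future work

Fast Gauss-Newton learning does not require an MPC policy to be twice differentiable, its input constraints to be inactive, or its parameters to be identifiable. Under the stated conditions on the plant, constrained targets and a truncated inverse give local quadratic convergence for Lipschitz subanalytic policies at all optimal parameters outside a closed null set. The update uses only first-order MPC sensitivities. On the class of Section 3.5, the worst-case evaluation count of Gauss-Newton is within one of the best deterministic count.

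Questions left open include the effect of estimated critics, the cost of the inner fit in (16), and superlinear convergence at exceptional parameters when $q^\star\ne0$.

## References

Ben-Israel, A., 1966. A Newton-Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* 15.

Bolte, J., Daniilidis, A., Lewis, A., Shiota, M., 2007. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.

Bonnans, J.F., Shapiro, A., 2000. *Perturbation Analysis of Optimization Problems.* Springer.

Brandner, D., Gros, S., Lucia, S., 2025. Computationally efficient Gauss-Newton reinforcement learning for model predictive control. arXiv:2508.02441.

Cluckers, R., Miller, D.J., 2011. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.

Comte, G., Lion, J.-M., Rolin, J.-P., 2000. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.

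Davis, C., Kahan, W.M., 1970. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84.

Fazel, M., Ge, R., Kakade, S.M., Mesbahi, M., 2018. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML.*

Furmston, T., Lever, G., Barber, D., 2016. Approximate Newton methods for policy search in Markov decision processes. *J. Mach. Learn. Res.* 17.

Goldshlager, G., Hu, J., Lin, L., 2025. A sketch-and-project analysis of subsampled natural gradient algorithms. arXiv:2508.21022.

Gros, S., Zanon, M., 2020. Data-driven economic NMPC using reinforcement learning. *IEEE Trans. Autom. Control* 65.

Hewer, G., 1971. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Autom. Control* 16.

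Kakade, S., Langford, J., 2002. Approximately optimal approximate reinforcement learning. *ICML.*

Kordabad, A.B., Esfahani, H.N., Cai, W., Gros, S., 2022. Quasi-Newton iteration in deterministic policy gradient. arXiv:2203.13854.

Kordabad, A.B., Brandner, D., Gros, S., Lucia, S., Soudjani, S., 2025. Quasi-Newton compatible actor-critic for deterministic policies. arXiv:2511.09509.

Li, H., Gupta, S., Yu, H., Ying, L., Dhillon, I., 2021. Approximate Newton policy gradient algorithms. arXiv:2110.02398.

Lin, J.-L., Hung, W., Yang, S.-H., Hsieh, P.-C., Liu, X., 2021. Escaping from zero gradient: Revisiting action-constrained reinforcement learning via Frank-Wolfe policy optimization. *UAI.*

Nemirovski, A.S., Yudin, D.B., 1983. *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Puterman, M.L., Brumelle, S.L., 1979. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4.

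Qi, L., Sun, J., 1993. A nonsmooth version of Newton's method. *Math. Program.* 58.

Rockafellar, R.T., Wets, R.J.-B., 1998. *Variational Analysis.* Springer.

Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., Riedmiller, M., 2014. Deterministic policy gradient algorithms. *ICML.*

Tangkaratt, V., Abdolmaleki, A., Sugiyama, M., 2018. Guide actor-critic for continuous control. *ICLR.*

Ulbrich, M., 2002. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* 13.

Yamashita, N., Fukushima, M., 2001. On the rate of convergence of the Levenberg-Marquardt method. *Computing Suppl.* 15.

Zeng, Z., 2021. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.

Zhang, J., Schwan, R., Bravo-Palacios, G., Zhang, J., Lew, T., Plancher, B., 2026. Efficient learning of differentiable MPC policies on the GPU via smoothed ADMM and first-order reinforcement learning. arXiv:2611.09937.

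Zuliani, R., Balta, E.C., Lygeros, J., 2026. Policy optimization with differentiable MPC: Convergence analysis under uncertainty. arXiv:2601.01940.
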